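# The size of tight power-based unit commitment formulations when trajectories depend on the down time

Claude

*Autonomous unpublished manuscript*

**Abstract** Morales-España, Gentile and Ramos described the convex hull of a slow-start unit over $T$ periods with $O(T)$ inequalities. Their unit has a single startup trajectory, which never overlaps the shutdown trajectory. This paper measures the cost of dropping either assumption, for linear trajectories and without ramping constraints. (1) Suppose that there are $K$ startup types of increasing duration, with nondecreasing minimum offline times. A tight formulation then needs size $\Omega(\sqrt K\,T)$. The optimal size is $\Theta(KT)$ if a constant fraction of the durations lie within a factor of two of each other. (2) Suppose that the two trajectories may overlap by up to $\Delta$ periods, with the output following the larger one. The optimal size is then $\Theta((\Delta+1)T)$, for all trajectory durations. The lower bounds assume a horizon at least about twice the largest type threshold or the combined trajectory duration. They hold for all exact extended formulations with linear and second-order cone constraints. In both models, linear size is possible precisely when $K$ or $\Delta$ is bounded.

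**Keywords** Convex hull · Unit commitment (UC) · Extended formulation · Lower bound · Slow-start units · Startup types

## 1 Introduction

The unit commitment (UC) problem decides when generating units run and how much they produce. It is usually solved by mixed-integer programming, where one wants the model of each unit to be both tight and small. Morales-España, Gentile and Ramos [7] achieved both aims for the power-based UC. Building on Rajan and Takriti [10], they described with $O(T)$ inequalities the convex hull of a unit with generation limits, minimum up and down times, and startup and shutdown power trajectories.

The trajectories in [7] require no extra inequalities, because they are linear functions of the startup and shutdown variables. This rests on two assumptions.

The first is that every startup follows the same trajectory. A cold unit starts more slowly than a hot one, so the models in [8, 14] distinguish $K$ startup types and use a variable for each type and period. Startup types are studied polyhedrally in [9, 12]. For exponential startup *costs*, a temperature model avoids the type variables altogether [13]. It is natural to ask whether a similar compression can describe the convex hull with startup *trajectories*.

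The second assumption is that the minimum down time is long enough to contain both trajectories. It is retained in the recent overview [1]. To see its role, take a unit with a minimum output of 100 MW and linear trajectories of 4 h each, and let it be down for 6 h. If the unit turns around where the trajectories meet, its intermediate outputs are 75, 50, 25, 50 and 75 MW. Adding the two trajectories would give 50 MW at the middle point. The output now depends jointly on the shutdown and startup times.

In both extensions the convex hull still has dimension $O(T)$. To our knowledge, no lower bound beyond this order has been published for either. This paper proves the following bounds for linear trajectories, the shape used in the case studies of [7].

| Model | Lower bound | Upper bound |
|---|---|---|
| $K$ startup types satisfying (5), $T\ge 2(L_K+1)$ | $\max\{K^*/16,\ K/(4K^*)\}\,T$ | $(4K+3)T$ |
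| Overlap $\Delta$ under rule (6), $T\ge2(D+U+1)$ | $c_0(\Delta+1)T$ | $(4\Delta+7)T$ |

Here $K^*$ is the largest number of startup durations in an interval $[x,2x]$, and $L_K$ is the down time at which the coldest type begins. The trajectory durations in the second model are $D$ and $U$, and $c_0>0$ is an absolute constant.

The upper bounds adapt known flow and cumulative-variable techniques [9, 10, 12]. The contribution is the lower bounds. They allow any number of auxiliary variables and equations, arbitrary real coefficients, and second-order cones of any dimension.

Section 2 lists the notation and Sect. 3 states the two models. Section 4 describes their convex hulls, Sect. 5 proves the lower bounds, and Sect. 6 concludes. One probabilistic lemma is proved in the Appendix.

## 2 Nomenclature

We write $x^+=\max\{x,0\}$. The bracket $[E]$ equals 1 if statement $E$ holds and 0 otherwise.

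### 2.1 Definitions

- *up*: the output is controllable between its minimum and maximum.
- *down*: the unit is shutting down, offline or starting up.
- *run* $(a,b)$: the unit is up in periods $a$ and $b+1$, and down in periods $a+1,\dots,b$. The *down time* of the run is $\ell=b-a$.

### 2.2 Indexes

- $t$: periods, from 1 to $T$.
- $k$: types, from 1 to $K$.

### 2.3 Unit's technical parameters

All times are positive integers.

- $\underline P,\overline P$: minimum and maximum output, with $0<\underline P\le\overline P$.
- $TU,TD$: minimum up and down times.
- $D$: duration of the shutdown trajectory.
- $U$, $U_k$: duration of the startup trajectory, and that of type $k$.
- $L_k$: shortest down time of type $k$, with $TD=L_1<\dots<L_K$ and $L_{K+1}=\infty$.
- $\Pi_\ell(i)$: output $i$ periods into a run of down time $\ell$, for $0<i<\ell$.

### 2.4 Decision variables

- $p_t$: output above $\underline P$ at the end of period $t$.
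- $\widehat p_t$: total output at the end of period $t$.
- $u_t,v_t,w_t$: binary commitment, startup and shutdown variables.

## 3 Modeling the unit's operation

### 3.1 Basic operating constraints

We take $u\in\{0,1\}^T$ with $u_1=u_T=1$. Each run $(a,b)$ sets $w_{a+1}=v_{b+1}=1$. All other entries of $v$ and $w$ are zero, including those outside the horizon. A *schedule* is a point $(u,v,w,p,\widehat p)$ that satisfies

$$b-a\ge TD\ \text{ for every run},\qquad a'-b\ge TU\ \text{ for consecutive runs }(a,b),(a',b'),\tag{1}$$

$$0\le p_t\le(\overline P-\underline P)(u_t-w_{t+1})\quad\forall t,\tag{2}$$

$$\widehat p_t=\underline P(u_t+v_{t+1})+p_t+\sum_{\text{runs }(a,b):\ a<t<b}\Pi_{b-a}(t-a)\quad\forall t.\tag{3}$$

The condition $u_1=u_T=1$ selects a face of the model with free initial and final states, so our lower bounds also apply to that model. Given $\widehat p_0$, the energies $e_t=(\widehat p_{t-1}+\widehat p_t)/2$ are an invertible affine function of $\widehat p$. All results therefore hold with energy in place of total power, or with both.

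We say that $\Pi$ *has $K$ types* if there are sequences $\alpha_k,\beta_k$, vanishing outside $[1,L_k-1]$, such that

$$\Pi_\ell(i)=\alpha_k(i)+\beta_k(\ell-i)\qquad\text{for }L_k\le\ell<L_{k+1}.$$

The slow-start unit of [7] has one type.

### 3.2 Units with startup types

Let $\alpha$ be any shutdown trajectory that vanishes outside $[1,D]$. A startup of type $k$ rises linearly from 0 to $\underline P$ in $U_k$ periods:

$$\Pi_\ell(i)=\alpha(i)+\underline P\Big(1-\frac{\ell-i}{U_k}\Big)^+\qquad\text{for }L_k\le\ell<L_{k+1}.\tag{4}$$

We assume that

$$U_1<\dots<U_K,\qquad D\le L_1-U_1\le\dots\le L_K-U_K.\tag{5}$$

The shortest offline time before a startup of type $k$ is $L_k-U_k-D$. Thus (5) says that colder types take longer, that the trajectories do not overlap, and that the minimum offline time does not decrease with the type.

### 3.3 Units with overlapping trajectories

Here there is one linear shutdown trajectory and one linear startup trajectory, and $\Delta=D+U-TD\ge0$. We model an early restart by letting the output follow the larger trajectory:

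$$\Pi_\ell(i)=\underline P\max\Big\{0,\ 1-\frac iD,\ 1-\frac{\ell-i}{U}\Big\}.\tag{6}$$

For $\ell\ge D+U$ this is the sum of the two trajectories, as in [7]. Each shorter down time can be made a type of its own, so (6) has $\Delta+1$ types.

## 4 Convex hull proof

**Definition 1** Let $H_T$ be the convex hull of the schedules.

**Definition 2** A *formulation* of a convex set $Q$ is a system of linear equations, $m_1$ linear inequalities and $m_2$ second-order cone constraints whose solution set has $Q$ as an affine image. Its *size* is $m_1+4m_2$. Let $\operatorname{sz}(Q)$ be the least size of a formulation of $Q$.

The factor 4 only simplifies the constants. Since equations are free, every face $Q$ of $H_T$ satisfies $\operatorname{sz}(Q)\le\operatorname{sz}(H_T)$.

**Theorem 1** *If $\Pi$ has $K$ types, then $H_T$ has a linear formulation with at most $(4K+3)T$ inequalities.*

*Proof* For $a,b\in[1,T-1]$, introduce variables $w^k_a,v^k_b\ge0$ for the two ends of a run of type $k$. Put

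$$W_k(t)=\sum_{a\le t}w^k_a,\qquad V_k(t)=\sum_{b\le t}v^k_b,\qquad W=\sum_kW_k,\qquad V=\sum_kV_k.$$

Impose (2) and, for all $k$ and $t\in[1,T-1]$,

$$W_k(t-L_{k+1}+1)\le V_k(t)\le W_k(t-L_k),\tag{7}$$

$$W(t)\le1+V(t-TU).\tag{8}$$

Add the equations $V_k(T-1)=W_k(T-1)$ and

$$w_{t+1}=\sum_kw^k_t,\qquad v_{t+1}=\sum_kv^k_t,\qquad u_t=1-W(t-1)+V(t-1),$$

$$\widehat p_t=\underline P(u_t+v_{t+1})+p_t+\sum_{k,a}\alpha_k(t-a)w^k_a+\sum_{k,b}\beta_k(b-t)v^k_b.$$

There are at most $(4K+3)T$ inequalities, and every schedule extends to a solution.

Conversely, take any solution. We build a flow on a network with a source, a sink, a node for each shutdown time and a node for each startup time. For a cumulative function $X$, write $X^{-1}(z)=\min\{t:X(t)\ge z\}$.

For $0<z\le W_k(T-1)$, send mass $dz$ from shutdown node $a=W_k^{-1}(z)$ to startup node $b=V_k^{-1}(z)$. By (7), $L_k\le b-a<L_{k+1}$.

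Next let $Z=W(T-1)$ and $0<z\le Z+1$. Send mass $dz$ from startup node $V^{-1}(z-1)$ to shutdown node $W^{-1}(z)$. The tail is replaced by the source if $z\le1$, and the head by the sink if $z>Z$. When neither is replaced, (8) shows that the head is at least $TU$ periods after the tail.

The result is a unit flow in an acyclic network, hence a convex combination of paths. Each path is a commitment satisfying (1), and the combination reproduces every $w^k_a$ and $v^k_b$.

Finally, write $p_t=\rho_t(\overline P-\underline P)(u_t-w_{t+1})$ with $\rho_t\in[0,1]$, and use the same $\rho_t$ on every path. This expresses the solution as a convex combination of schedules. ∎

## 5 Lower bound proofs

We first give a covering criterion and then apply it to each model.

### 5.1 A covering criterion

The next lemma is a fractional form [6] of the rectangle covering bound [4, 15]. Its treatment of cones uses their simple facial structure, as in Fawzi [3].

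**Lemma 1** *Let $Q$ be a convex set containing a point $x_0$ and points $x_s$, $s\in S$, where $S$ is finite. For each $s$, let $F_s$ be a random affine function that is always nonnegative on $Q$, zero at $x_0$ and positive at $x_s$. For $s\in R\subseteq S$, put*

$$\pi_R(s)=\Pr\big(F_s(x_{s'})>0\text{ for all }s'\in R\big).$$

*If $\sum_{s\in R}\pi_R(s)\le C$ for every $R\subseteq S$, then $\operatorname{sz}(Q)\ge|S|/C$.*

*Proof* Write the constraints of a formulation, other than equations, as $G_j(y)\in\mathcal K_j$. Here $G_j$ is affine and $\mathcal K_j$ is $\mathbb R_+$ or a second-order cone. Choose solutions $y_0,y_s$ that project to $x_0,x_s$.

For a linear inequality, let $R_j=\{s:G_j(y_s)>0\}$. For a cone, select each ray spanned by a nonzero $G_j(y_s)$ independently with probability $1/2$. Let $R_j$ consist of the $s$ for which $G_j(y_s)$ is nonzero and lies on a selected ray.

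Fix $s$ and an outcome of $F_s$. Let $\bar y$ be the average of $y_0$ and all $y_{s'}$ with $F_s(x_{s'})=0$. Let $\Phi_j$ be the smallest face of $\mathcal K_j$ containing $G_j(\bar y)$. It contains $G_j(y_{s'})$ for all these $s'$.

If $G_j(y_s)\in\Phi_j$ for every $j$, then $\bar y+\varepsilon(\bar y-y_s)$ is a solution for small $\varepsilon>0$. This is impossible, because $F_s$ is negative at its projection. Hence $G_j(y_s)\notin\Phi_j$ for some $j$, and this $\Phi_j$ is $\{0\}$ or a ray.

For this $j$, consider the event that $s\in R_j$ and $F_s(x_{s'})>0$ for all $s'\in R_j$. It is certain for a linear inequality and has probability at least $1/4$ for a cone. Give linear inequalities weight $\omega_j=1$ and cones weight $\omega_j=4$. Averaging over $F_s$ and summing over $s$ gives

$$|S|\le\sum_j\omega_j\,\mathbb E\sum_{s\in R_j}\pi_{R_j}(s)\le C(m_1+4m_2).\qquad∎$$

Below, $Q$ is a face of $H_T$ and $S$ is a set of runs. The point $x_s$ is the schedule whose only run is $s$, and $x_0$ is the schedule with no run. Both have $p=0$.

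Call a function $f(a,b)$ *observable* on $Q$ if some affine function equals $\sum_{\text{runs}}f(a,b)$ at every schedule in $Q$. Observable functions form a linear space. Through $w$ and $v$, this space contains every function of $a$ alone or of $b$ alone.

Suppose that $f$ is observable and is nonnegative on every run that occurs in $Q$. Its affine function is then nonnegative on $Q$, vanishes at $x_0$, and equals $f(s)$ at $x_s$. It therefore suffices to construct the $F_s$ as functions of a single run.

### 5.2 Startup types

**Theorem 2** *Let $\Pi$ satisfy (4)–(5), let $T>L_K+1$, and let $K^*$ be the largest number of durations $U_k$ in an interval $[x,2x]$. Then*

$$\operatorname{sz}(H_T)\ \ge\ (T-L_K-1)\max\Big\{\frac{K^*}{8},\ \frac{K}{2K^*}\Big\}.$$

The proof is a fooling-set argument with a limited number of exceptions. See [4, 5] for fooling sets, including examples of size quadratic in the rank.

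*Proof* Take $Q=H_T$. For a run $(a,b)$ of type $k$, let $c=b-U_k$ be the time at which its startup trajectory begins. The function

$$y_t(a,b)=\frac{(t-c)^+}{b-c}\,[t\le b]$$

is observable, because by (3)–(4) its sum over the runs is

$$\frac1{\underline P}\Big(\widehat p_t-\underline Pu_t-p_t-\sum_a\alpha(t-a)w_{a+1}\Big).$$

Hence $Y_t=y_t+[b<t]=\big((t-c)^+-(t-b)^+\big)/(b-c)$ is observable. For $2\le t\le T-1$, so is

$$z_t=2Y_t-Y_{t-1}-Y_{t+1}=\frac{[t=b]-[t=c]}{b-c}.$$

Let $S_{\rm all}$ consist of the runs $(b-L_k,b)$ with $1\le k\le K$ and $L_K<b\le T-1$. For $s\in S_{\rm all}$, with times $a_s,b_s,c_s$, put $\tau=c_s-1\ge1$ and

$$g_s=y_\tau+(b_s-\tau)z_{b_s}-[b=b_s].$$

Substitution gives

$$g_s(a,b)=\begin{cases}(c-\tau)^+/(b-c)&\text{if }b=b_s,\\[2pt] [\tau\le b]\,(\tau-c)^+/(b-c)&\text{if }b\ne b_s,\ c\ne b_s,\\[2pt] -(b_s-\tau)/(b-c)&\text{if }c=b_s.\end{cases}\tag{9}$$

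Thus $g_s(s)>0$. Moreover, $g_s$ is negative only on runs with $c=b_s$, where it exceeds $-T$.

We take $F_s=g_s+T\,N_s$. The *penalty* $N_s$ will be observable, nonnegative, and at least 1 on all runs with $c=b_s$. For distinct $s,s'\in S_{\rm all}$ we then have

$$N_s(s')=N_{s'}(s)=0\quad\Longrightarrow\quad F_s(s')\,F_{s'}(s)=0.\tag{10}$$

Indeed, if $b_s=b_{s'}$, then by (9) the function of the run with larger $c$ vanishes on the other run. If $b_s\ne b_{s'}$, the function of a run with smallest $c$ vanishes on the other.

The $F_s$ are deterministic. Given $R$, call $s\in R$ *good* if $F_s$ is positive on all of $R$. By Lemma 1, it remains to bound the number of good runs. We do this for two choices of the penalty.

*(i) The bound $K/(2K^*)$.* Take $S=S_{\rm all}$ and

$$N_s=\big[\,b-b_s\in\{U_1,\dots,U_K\}\,\big].$$

By (10), the times $b_s$ of the good runs are distinct, and any two differ by one of the $U_k$.

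Suppose that there are $n\ge2$ such times, and let $\Lambda$ be the distance between the two extreme ones. Each time is at distance at least $\Lambda/2$ from one of the extremes. So some extreme has at least $n/2$ distinct distances in $[\Lambda/2,\Lambda]$, and each of them is a duration. Hence $n\le2K^*$. Lemma 1 gives the bound, since $|S|=K(T-L_K-1)$.

*(ii) The bound $K^*/8$.* Choose $h$ so that $K^*$ durations lie in $[U_h,2U_h]$. Let $S\subseteq S_{\rm all}$ consist of the runs of these types. Let $j$ be the largest index with $U_j\le U_h/2$, or $j=1$ if there is none. Take

$$N_s=\big[\,b-b_s\in\{U_j,\dots,U_K\}\,\big]+\big[\,a>b_s-L_h+U_h/2\,\big].$$

Consider a run of type $k$ with $c=b_s$. If $k\ge j$, the first term equals 1. If $k<j$, then (5) gives

$$L_{k+1}\le L_j\le L_h-(U_h-U_j)\le L_h-U_h/2.$$

Therefore $a>b-L_{k+1}>b_s-L_h+U_h/2$, and the second term equals 1. So $N_s$ is a valid penalty.

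Let $s\ne s'$ be good, with $\delta=b_{s'}-b_s\ge0$. Every run in $S$ satisfies $a\le b-L_h$. This has two consequences.

- If $\delta\le U_h/2$ and $\delta\ne U_j$, then $N_s(s')=N_{s'}(s)=0$. This contradicts (10).
- If $\delta>2U_h+1$, then $b_s<c_{s'}-1$ and $N_{s'}(s)=0$. By (9), $F_{s'}(s)=0$, again a contradiction.

The times $b_s$ of the good runs are thus distinct and lie among $2U_h+2$ consecutive integers. These integers are covered by four blocks of $\lfloor U_h/2\rfloor+1$ consecutive integers. Within a block, any two good times differ by exactly $U_j$, so the block contains at most two. There are at most eight good runs, and $|S|=K^*(T-L_K-1)$. ∎

**Corollary 1** *Let $\Pi$ satisfy (4)–(5), and let $T\ge2(L_K+1)$. Then*

$$\max\Big\{\frac{\sqrt K}{8},\ \frac{K}{16\,(1+\log_2(U_K/U_1))}\Big\}\,T\ \le\ \operatorname{sz}(H_T)\ \le\ (4K+3)T.$$

*If $K^*\ge\varepsilon K$, then $\operatorname{sz}(H_T)\ge\varepsilon KT/16$. In particular, $\operatorname{sz}(H_T)\ge KT/32$ when the durations form an arithmetic progression.*

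*Proof* We have $T-L_K-1\ge T/2$. The two terms in Theorem 2 have geometric mean $\sqrt K/4$. The durations are covered by at most $1+\log_2(U_K/U_1)$ intervals $[x,2x]$. In an arithmetic progression, the largest $\lceil K/2\rceil$ durations lie in $[U_K/2,U_K]$. The upper bound is Theorem 1. ∎

### 5.3 Overlapping trajectories

Theorem 2 exploits the different slopes of the startup types. Under (6) the slopes are fixed, and the new information in $\widehat p$ is the time at which the trajectories meet. This time is a weighted sum of $a$ and $b$, so we build inequalities from sets that avoid sums.

On the circle $\mathbb T=\mathbb R/\mathbb Z$, take the open arcs

$$I_1=(-\tfrac16,\tfrac16),\qquad I_2=(\tfrac1{12},\tfrac23),\qquad I_3=(\tfrac56,\tfrac{11}{12}).$$

Draw $\lambda_1,\dots,\lambda_7\in\mathbb T$ independently and uniformly. For $r=1,2,3$, put

$$A_r=\{x\in\mathbb Z:\ \lambda_hx\in I_r\text{ for at least five indices }h\}.$$

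The arc $I_1+I_2=(-\tfrac1{12},\tfrac56)$ is disjoint from $I_3$. Any three 5-element subsets of a 7-element set have a common element. Hence, for every outcome,

$$0\in A_1,\qquad 0\notin A_2\cup A_3,\qquad (A_1+A_2)\cap A_3=\emptyset.\tag{11}$$

Random dilations into the circle go back to Erdős [2]. Allowing a few exceptional coordinates is in the spirit of Ruzsa's niveau sets [11].

Call $(x,y)\in\mathbb Z^2$ a *hit* if $x\in A_1$ and either $y\in A_2$ or $x+y\in A_3$. The following lemma is proved in the Appendix.

**Lemma 2** *There is an absolute constant $C_0$ with the following property. Every set $X\subset\mathbb Z^2$ of $N\ge1$ points has a nonempty subset $X_0$ such that, for each $z\in X_0$,*

$$\Pr(X_0-z\text{ contains no hit})\le C_0N^{-3/2}.$$

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $\Pi$ be given by (6), with $\Delta=D+U-TD\ge0$, and let $T\ge2(D+U+1)$. Then*

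$$c_0(\Delta+1)T\ \le\ \operatorname{sz}(H_T)\ \le\ (4\Delta+7)T.$$

*Proof* The upper bound is Theorem 1. The lower bound takes five steps.

*Step 1: a face without long runs.* For $\eta\in\{0,\dots,\Delta\}$, let $\phi(t)=\lfloor(t+\eta)/(\Delta+1)\rfloor$. The function $\phi(b-TD)-\phi(a)$ is observable and nonnegative on all runs. Let $Q_1$ be the face on which its sum vanishes. Every run occurring in $Q_1$ has $b-a\le TD+\Delta=D+U$.

For each $d\in\{0,\dots,\Delta\}$, there are $T-1-TD-d\ge T/2$ runs of down time $TD+d$. Each satisfies $\phi(b-TD)=\phi(a)$ for $\Delta+1-d$ values of $\eta$. By averaging, we can fix $\eta$ so that $Q_1$ contains $x_s$ for at least $(\Delta+1)T/4$ runs $s$.

*Step 2: the meeting time.* The trajectories of a run meet at time

$$\sigma=\frac{Ua+Db}{D+U}.$$

Put $q_t=1-(\widehat p_t-p_t)/\underline P$ for $t\in[1,T]$, and $q_0=0$. At a schedule in $Q_1$, equations (3) and (6) give $q_t=\min\{(t-a)/D,(b-t)/U\}$ if $a<t<b$ for some run, and $q_t=0$ otherwise. Equivalently,

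$$q_t=\sum_{\text{runs}}\Big(\frac{(t-a)^+}{D}-\Big(\frac1D+\frac1U\Big)(t-\sigma)^++\frac{(t-b)^+}{U}\Big).$$

Take second differences in $t$ and remove the terms that depend on $a$ alone or $b$ alone. This shows that

$$m_t(a,b)=(1-|t-\sigma|)^+$$

is observable on $Q_1$ for $t\in[1,T-1]$. For every other integer $t$ it is identically zero.

*Step 3: additive labels.* Assume $D\le U$. Otherwise, exchange the roles of $(a,D)$ and $(b,U)$ from here on. Label each run by

$$i=a,\qquad j=\lfloor Db/U\rfloor,\qquad \theta=Db/U-j,\qquad n=i+j.$$

The triple $(i,j,\theta)$ determines the run, and $\theta\in[0,1)$ is a multiple of $1/U$. With $\nu=(D+U)/U\le2$, we have $\nu\sigma=n+\theta$.

Classify the runs counted in Step 1 by $(i,j,\lfloor\sigma\rfloor)$ modulo 3. Let $S$ be a largest class, with residues $(i_0,j_0,r_0)$. Then

$$|S|\ge(\Delta+1)T/108.\tag{12}$$

Let $Q$ be the face of $Q_1$ on which the sum of the nonnegative observable function

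$$[i\not\equiv i_0]+[j\not\equiv j_0]+\sum_{t\equiv r_0+2}m_t$$

vanishes. It contains $x_0$ and every $x_s$ with $s\in S$.

Every run occurring in $Q$ has $\sigma\in[r,r+1]$ for a unique integer $r\equiv r_0$. Its label $n=\lfloor\nu\sigma\rfloor$ is one of $\lfloor\nu r\rfloor,\lfloor\nu r\rfloor+1,\lfloor\nu r\rfloor+2$, and $n\equiv i_0+j_0$. So $r$ determines $n$.

On these runs, for every $r\equiv r_0$,

$$[r\le\sigma\le r+1]=m_r+m_{r+1},\qquad \sigma\,[r\le\sigma\le r+1]=r\,m_r+(r+1)\,m_{r+1}.$$

Since $\theta=\nu\sigma-n$, every function of the form

$$f_1(i)+f_2(j,\theta)+f_3(n)+\theta f_4(n)\tag{13}$$

is observable on $Q$.

*Step 4: the inequalities.* For $s\in S$, with labels $i_s,j_s,\theta_s,n_s$, put $\tau=\theta_s-1/(2U)$ and

$$\chi=[n-n_s\notin A_3]-[j-j_s\in A_2],$$

$$F_s=[i-i_s\notin A_1]+(\theta-\tau)\chi+(\tau-\theta)^+.$$

This function has the form (13). If $i-i_s\notin A_1$, it is positive because $|\theta-\tau|<1$. If $i-i_s\in A_1$, then $\chi\in\{0,1\}$ by (11), so $F_s$ equals $(\tau-\theta)^+$ or $(\theta-\tau)^+$. Hence $F_s\ge0$, and $F_s(s)=1/(2U)$.

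Moreover, $F_s$ vanishes on a run in each of the following cases.

- (a) $(i,j)=(i_s,j_s)$ and $\theta<\theta_s$. Here $\chi=1$ and $\theta<\tau$.
- (b) $(i-i_s,j-j_s)$ is a hit and $\theta\ge\theta_s$. Here $\chi=0$ by (11), and $\theta>\tau$.

*Step 5: counting.* Fix $R\subseteq S$. By (a), $\pi_R(s)=0$ unless $s$ has the smallest $\theta$ among the runs of $R$ with the same $(i,j)$. List the runs with this property as $s_1,s_2,\dots$, in nonincreasing order of $\pi_R$. Their pairs $(i,j)$ are distinct.

Apply Lemma 2 to the pairs of $s_1,\dots,s_N$. Among these runs whose pairs lie in $X_0$, choose a run $s$ with the smallest $\theta$. By (b),

$$\pi_R(s_N)\le\pi_R(s)\le C_0N^{-3/2}.$$

Summing over $N$ gives $\sum_{s\in R}\pi_R(s)\le3C_0$. Lemma 1 and (12) prove the theorem with $c_0=1/(324\,C_0)$. ∎

## 6 Conclusion

For the two models studied here, on the stated horizons, the linear-size convex hull of [7] extends to a bounded number of startup types or a bounded overlap, and no further. When a constant fraction of the startup durations are within a factor of two, a constant number of constraints per type and period is both necessary and sufficient. With overlapping linear trajectories, the same holds per period and per admissible overlap length. In particular, if a fixed positive overlap is modeled on finer and finer time grids, the optimal size grows quadratically in the number of periods.

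These results concern growth rates. The constant in Theorem 3 is very small, and Theorem 2 gives nothing new for three startup types. When the startup durations are spread over many scales, a gap remains between Theorems 1 and 2. It is at most of order $\min\{\sqrt K,\ 1+\log(U_K/U_1)\}$.

## Appendix: Proof of Lemma 2

We first treat a single random multiplier.

**Lemma 3** *Let $O\subseteq\mathbb T^d$ be open and nonempty. There are constants $\gamma\in(0,1)$ and $C_1$, and a finite set $\Xi\subset\mathbb Z^d\setminus\{0\}$, with the following property. Let $Y\subset\mathbb Z^d$ be finite and nonempty. Suppose that, for each $\xi\in\Xi$, the map $y\mapsto\xi\cdot y$ takes no value more than $m$ times on $Y$. Then, for uniform $\lambda\in\mathbb T$,*

$$\Pr\big(|\{y\in Y:\lambda y\in O\}|<\gamma|Y|\big)\le C_1m/|Y|.$$

*Proof* Choose a continuous $f:\mathbb T^d\to[0,1]$ that vanishes outside $O$ and has positive integral $4\gamma$. Choose a real trigonometric polynomial

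$$g(x)=g_0+\sum_{\xi\in\Xi}g_\xi e^{2\pi\mathrm i\,\xi\cdot x}$$

with $|f-g|\le\gamma$ everywhere. Then $g_0\ge3\gamma$.

Let $E_\xi=|Y|^{-1}\sum_{y\in Y}e^{2\pi\mathrm i\lambda\,\xi\cdot y}$. By orthogonality, $\mathbb E|E_\xi|^2\le m/|Y|$. The fraction of points with $\lambda y\in O$ is at least $2\gamma-|\sum_\xi g_\xi E_\xi|$. It can be below $\gamma$ only if this sum exceeds $\gamma$ in absolute value. The triangle inequality in $L^2$ and Chebyshev's inequality give the claim, with $C_1=(\sum_\xi|g_\xi|)^2/\gamma^2$. ∎

*Proof of Lemma 2* Define two open subsets of $\mathbb T^2$:

$$O_1=I_1\times I_2,\qquad O_2=\{(x,y):x\in I_1,\ x+y\in I_3\}.$$

*Directions.* For every primitive vector $\zeta=(\zeta_1,\zeta_2)\in\mathbb Z^2$, some multiple $t\zeta$ lies in $O_1\cup O_2$. We may assume $\zeta_1\ge0$, and there are four cases.

- If $\zeta_1=0$, take $t=1/2$.
- If $\zeta_1=1$ and $\zeta_2\ne0$, take $t=1/(8\zeta_2)$.
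- If $\zeta=(1,0)$, take $t=-1/8$, which gives a point of $O_2$.
- If $\zeta_1\ge2$, let $t$ range over the multiples of $1/\zeta_1$. Then $t\zeta_1=0$ in $\mathbb T$, while $t\zeta_2$ ranges over all multiples of $1/\zeta_1$. One of them lies in $I_2$, whose length exceeds $1/2$.

Fix $O(\zeta)\in\{O_1,O_2\}$ so that the open set $\{t\in\mathbb T:t\zeta\in O(\zeta)\}$ is nonempty.

*Constants.* Apply Lemma 3 to $O_1$, obtaining a finite set $\Xi$. Let $\mathcal Z$ contain one primitive vector orthogonal to each $\xi\in\Xi$. For each $\zeta\in\mathcal Z$, also apply Lemma 3 with $d=1$ to $\{t:t\zeta\in O(\zeta)\}$. Let $\gamma$ be the smallest and $C_1$ the largest of the finitely many constants obtained. They are absolute.

*Choice of $X_0$.* If a line parallel to some $\zeta\in\mathcal Z$ contains at least $\sqrt N$ points of $X$, let $X_0$ be the set of these points and put $O=O(\zeta)$. Otherwise, let $X_0=X$ and $O=O_1$.

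Fix $z\in X_0$ and put $Y_0=X_0-z$. Every $Y\subseteq Y_0$ with $|Y|\ge\gamma^7|Y_0|$ satisfies

$$\Pr\big(|\{y\in Y:\lambda y\in O\}|<\gamma|Y|\big)\le C_1\gamma^{-7}N^{-1/2}.\tag{14}$$

In the first case, $Y\subseteq\mathbb Z\zeta$, and this is Lemma 3 with $d=1$, $m=1$ and $|Y|\ge\gamma^7\sqrt N$. In the second case, it is Lemma 3 with $d=2$, $m=\sqrt N$ and $|Y|\ge\gamma^7N$.

*Seven trials.* Reveal $\lambda_1,\dots,\lambda_7$ in turn. Step $h$ *succeeds* if at least $\gamma|Y_{h-1}|$ points $y\in Y_{h-1}$ satisfy $\lambda_hy\in O$. In that case, let $Y_h$ be the set of these points. Otherwise, let $Y_h=Y_{h-1}$.

We always have $|Y_h|\ge\gamma^h|Y_0|$, so (14) bounds the probability that a step fails, conditionally on the earlier steps. Three or more steps therefore fail with probability at most

$$\binom73\,(C_1\gamma^{-7})^3N^{-3/2}.$$

If at most two steps fail, take any point $y$ of the nonempty set $Y_7$. It satisfies $\lambda_hy\in O$ for at least five indices $h$, so it is a hit. The lemma follows with $C_0=35\,C_1^3\gamma^{-21}$. ∎
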